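# ON THE COMPLEXITY OF RELAXING INTEGER PROGRAMS TO CLOSED EVENTUALLY PERIODIC SETS AND TO SEMIRINGS

Claude

*Autonomous unpublished manuscript*

**Abstract:** An integer program becomes solvable in polynomial time when either integrality or nonnegativity is dropped. This paper asks which other relaxations help. Let blocks of variables be restricted to a fixed set S of integer points, and relax S to a fixed closed set T of real points. Assume that S and T are eventually periodic; this covers all bounded sets and all sets definable in mixed integer linear arithmetic. We give an explicit criterion under which linear systems solvable in S can be told from those unsolvable in T by Gaussian elimination, one linear program and one system of linear Diophantine equations. Whenever the criterion fails, the task is NP-hard. A second dichotomy lets the variables range over an arbitrary semiring. Such a relaxation is either exact for set partitioning or no stronger than a combination of the two classical relaxations.

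## 1. Introduction

Kannan and Monma [13] tried to locate the difficulty of integer programming by removing its restrictions one at a time. From the system $Ax=b$, $x\ge0$, $x$ integer, they obtain linear programming (LP) by dropping integrality, and integer feasibility (IF) by dropping nonnegativity. They point out that the two problems obey almost identical theorems of the alternative. Both are now known to be in P [20]. This paper asks whether there is a third way to relax an integer program into an easy problem. For two large classes of relaxations the answer is no, unless P = NP.

Fix a nonempty set $S\subseteq\mathbb Z^k$ and a set $T$ with $S\subseteq T\subseteq\mathbb R^k$. The question considered, denoted by IP(S,T), is: "Given an integral matrix $A$ with $nk$ columns and an integral vector $b$, does $Ax=b$ have a solution in $S^n$, or does it have none even in $T^n$?" If neither is true, any answer is allowed. Thus NP-hardness of IP(S,T) applies to every test which is at least as strong as the relaxation and never rejects a system solvable in $S^n$. Finitely many kinds of restriction can be combined into one by taking products. The sets $S$ and $T$ are not part of the input, and relaxations built from $A$ and $b$, such as cutting planes, are not considered.

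The known classifications for linear equations with side constraints over infinite domains concern exact solvability. They cover semi-algebraic extensions of LP [6], semilinear constraints without integrality [12], and integer constraints definable without order [7]. The problem IP(S,T) is a promise problem in the sense of [3] and [5]. For promise systems of equations, dichotomies are known when the relaxed domain is finite [16], [17]. Combinations of LP and IF were introduced as algorithms for promise problems in [9] and [10].

Section 2 classifies IP(S,T) when $S$ and $T$ are eventually periodic and $T$ is closed. Order, integrality, congruences, disjunctions and arbitrary compact sets may all occur together. Section 3 treats two variations: arbitrary closed sets which retain a linear inequality, and variables in an arbitrary semiring.

## 2. A dichotomy for closed eventually periodic relaxations

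Let $\mathbb N$ denote the nonnegative integers and $\|x\|$ the largest absolute value of an entry of $x$. For $F\subseteq\mathbb Z^k$, let conv $F$ and aff $F$ be its convex and affine hulls. Let lat $F$ be the set of combinations of points of $F$ with integer coefficients summing to 1.

A set $T\subseteq\mathbb R^k$ is *eventually periodic* if there are positive integers $q,r$ and a finite set $\Phi$ of integral linear forms with the following property. Suppose that $x-x'\in q\mathbb Z^k$ and that, for each $\varphi\in\Phi$, the values $\varphi(x)$ and $\varphi(x')$ are equal, or both above $r$, or both below $-r$. Then $x\in T$ if and only if $x'\in T$.

This class is closed under Boolean operations and products. It contains all bounded sets, all sets invariant under some $q\mathbb Z^k$, and all rational half-spaces. It therefore contains the sets definable in Presburger arithmetic. A set definable in $(\mathbb R;+,<,\mathbb Z)$ is a finite union of sums of a Presburger set and a subset of $[0,1)^k$ [8], so it too is eventually periodic.

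An eventually periodic subset of $\mathbb Z^k$ is a finite union of sets $P\cap(a+q\mathbb Z^k)$ with $P$ a rational polyhedron. Integer hulls of rational polyhedra are rational polyhedra [20], so its closed convex hull is a rational polyhedron.

Fix $q,r,\Phi$ for $T$. A *flat* is the affine hull $U$ of a nonempty subset of $S$. Its direction space is denoted by $V$. A vector $v\in V\cap q\mathbb Z^k$ is *regular* for $U$ if $\varphi(v)\ne0$ for every $\varphi\in\Phi$ which is not constant on $U$. The set

$$T(U,v)=\{x\in U: x+tv\in T\text{ for all large integers }t\}$$

describes $T$ far out in the direction $v$.

**Theorem 1:** Let $\emptyset\ne S\subseteq\mathbb Z^k$ and $S\subseteq T\subseteq\mathbb R^k$, with both sets eventually periodic and $T$ closed. Then IP(S,T) is in P if one of the following holds, and is NP-hard otherwise.

(I) conv $S\subseteq T$.

(II) There is a real number $\delta$ such that, for every flat $U$ and every $v$ regular for $U$,
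$$\delta\operatorname{conv}(S\cap U)+(1-\delta)\operatorname{lat}(S\cap U)\subseteq T(U,v).$$

Condition (I) says that an LP solution is acceptable. Condition (II) says that a fixed affine combination of an LP solution and an IF solution becomes acceptable when moved far out in the solution space. Values of $\delta$ other than 0 and 1 are needed; see Problem 5 of Table I.

The propagation step in the algorithm below resembles the treatment of Horn constraints in [6] and [7]. The hardness proof follows the polymorphism method of [5], with the layered games of [11] and the smoothness of [15]. Banakh and Kozik [4] used such games to handle a dominant coefficient of a threshold function. The main new step is Lemma 4, which finds distinguished coordinates when no coefficient dominates.

**Proof of Theorem 1:**

One lemma is needed in both directions.

**Lemma 1:** Let $v$ be regular for $U$.

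(i) Let $x\in U$. Suppose that, for each $\varphi\in\Phi$ not constant on $U$, we have $|\varphi(x)|>r$ and $\varphi(x)$ has the sign of $\varphi(v)$. Then $x\in T$ if and only if $x\in T(U,v)$.

(ii) $T(U,v)$ is closed and is invariant under translation by $V\cap q\mathbb Z^k$.

**Proof:** For (i), apply the definition of eventual periodicity to $x$ and $x+tv$, for $t\in\mathbb N$. If $x$ ranges over a bounded part of $U$, a single $t$ makes every $x+tv$ satisfy the hypothesis of (i). On that part, $T(U,v)$ agrees with the closed set $T-tv$. Finally, if $x-x'\in V\cap q\mathbb Z^k$, the definition applies to $x+tv$ and $x'+tv$ for all large $t$. ∎

### Case 1: (I) or (II) holds.

Write $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^k$. Under (I), it suffices to solve the linear program in which each $x_i$ lies in the closed convex hull of $S$.

Assume (II). For each flat $U$, fix $s_U\in S\cap U$, and let $r_U$ be the largest of $r$ and the numbers $|\varphi(s_U)|$, $\varphi\in\Phi$. The algorithm keeps a flat $U_i$ for each block, initially aff $S$.

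1. Compute $E=\{x: Ax=b,\ x_i\in U_i\text{ for all }i\}$. Reject if $E$ is empty.
2. Look for a block $i$ and a form $\varphi\in\Phi$, not constant on $U_i$, such that $\varphi(x_i)$ has a constant value $a$ on $E$ with $|a|\le r_{U_i}$. If there are such, form $\{s\in S\cap U_i:\varphi(s)=a\}$. Reject if this set is empty. Otherwise replace $U_i$ by its affine hull and return to Step 1.
3. Accept if and only if there are $y,z\in E$ with each $y_i$ in the closed convex hull of $S\cap U_i$ and each $z_i$ in $\operatorname{lat}(S\cap U_i)$.

Each replacement lowers the dimension of a flat and has only finitely many possible outcomes, since $a$ must be an integer. Hence there are at most $nk$ replacements, and all flats which occur belong to a finite family independent of the input. Step 3 is one instance of LP and one of IF, so the running time is polynomial. A solution in $S^n$ always remains in $E$ and can serve as both $y$ and $z$.

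Suppose the algorithm accepts. Choose $g\in q\mathbb Z^{nk}$ parallel to $E$ such that $\varphi(g_i)\neq0$ whenever $\varphi(x_i)$ is not constant on $E$. For a large integer $t$, put

$$x=\delta y+(1-\delta)z+tg\in E.$$

Since Step 2 no longer applies, $|\varphi(x_i)|>r_{U_i}$ for every $\varphi$ not constant on $U_i$. For these forms, $\varphi(x_i-s_{U_i})$ has the sign of $\varphi(x_i)$. The direction space of $U_i$ is rational, so some regular $v$ has the same signs. By (II) and Lemma 1(ii), $x_i\in T(U_i,v)$. By Lemma 1(i), $x_i\in T$. Thus the algorithm is correct.

### Case 2: Both (I) and (II) fail.

We first pass to a finite subset of $S$. For each $\delta$, there are a finite $F\subseteq S$, a vector $v$ regular for $U=\operatorname{aff}F$, and points $y\in\operatorname{conv}F$ and $z\in\operatorname{lat}F$ with

$$\delta y+(1-\delta)z\notin T(U,v).$$

As $T(U,v)$ is closed, the same data serve for all nearby $\delta$, with the distance from $T(U,v)$ bounded away from zero. (The distance from the empty set is infinite.)

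For large $|\delta|$, use the $F$ and $v$ found for $\delta=0$, and fix $p\in U\setminus T(U,v)$ and $z\in F$. The set $\delta\operatorname{conv}F+(1-\delta)z$ then contains a translate of $p$ by $V\cap q\mathbb Z^k$. By compactness, finitely many pairs $(F,v)$ serve for all real $\delta$, with one positive lower bound on the distance. Add one further pair for which conv $F\not\subseteq T$.

From now on, $F$ denotes the product of these finite sets, $T$ the corresponding power of the original $T$, and $v$ the concatenation of the regular vectors. It is enough to prove that IP(F,T) is NP-hard. Put $U=\operatorname{aff}F$ and $Y=T(U,v)$. The sets conv $F$, lat $F$ and $Y$ are the products of the corresponding sets for the factors.

Choose affine coordinates on $U$ in which $U=\mathbb R^d$, lat $F=\mathbb Z^d$ and $0\in F$. Then $Y$ is invariant under $q\mathbb Z^d$, and for some $\rho>0$:

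(1) Some point of conv $F$ is at distance more than $\rho$ from $T\cap U$.

(2) For every $\delta$, some point of $\delta\operatorname{conv}F+(1-\delta)\mathbb Z^d$ is at distance more than $\rho$ from $Y$.

Since conv $F$ has interior points, there are $y^+,y^-\in\operatorname{conv}F$ for which $u=y^+-y^-$ is a positive multiple of $v$. Lemma 1(i) gives constants $\gamma\in(0,1]$ and $t_0$ such that:

(3) If $x\in T\cap U$, $t\ge t_0$ and $\|x-tu\|\le\gamma t$, then $x\in Y$.

Put $D=\max_{s\in F}\|s\|$ and $\mu=\gamma/(8D)$. For a real vector $\alpha$, write $|\alpha|=\sum_i|\alpha_i|$. A *weighting* is a finite real vector $\alpha$ such that

$$\sum_i\alpha_i=1\qquad\text{and}\qquad\sum_i\alpha_is_i\in T\ \text{ for all choices of }s_i\in F.$$

Our aim is to attach a short list of distinguished indices to each weighting.

**Lemma 2:** Given reals $\alpha_i,\beta_i$ and points $y_i\in\operatorname{conv}F$, there are $s_i\in F$ with

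$$\Big\|\sum\alpha_i(s_i-y_i)\Big\|\le4dD\|\alpha\|,\qquad\Big\|\sum\beta_i(s_i-y_i)\Big\|\le4dD\|\beta\|.$$

**Proof:** Consider all choices of convex combinations $y_i'=\sum_{s\in F}c_{is}s$ with $\sum\alpha_iy_i'=\sum\alpha_iy_i$ and $\sum\beta_iy_i'=\sum\beta_iy_i$. The coefficients $c_{is}$ form a nonempty polytope, defined by nonnegativity, one equation for each $i$, and $2d$ further equations. At a vertex, at most $2d$ indices $i$ have more than one positive coefficient. For these indices, replace $y_i'$ by any point of $F$. Each replacement moves $y_i'$ by at most $2D$. ∎

Taking every $y_i$ to be the point in (1), we find that every weighting satisfies

(4) $\quad\|\alpha\|\ge\varepsilon_0:=\rho/(4dD).$

Given $\varepsilon>0$, call a weighting *peaked* if $\|\alpha\|>\varepsilon|\alpha|$, and *spread* otherwise. By (4), a spread weighting has $|\alpha|\ge\varepsilon_0/\varepsilon$.

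**Lemma 3:** Let $0<\lambda\le1$, and let $\varepsilon$ be sufficiently small in terms of $\lambda$. For every spread $\alpha$, every real vector $\beta$ of the same length, and every $y\in\operatorname{conv}F$, there are $s_i\in F$ such that:

(i) $\|\sum\beta_i(s_i-y)\|\le2D\lambda|\beta|+4dD\|\beta\|$;

(ii) $\sum\alpha_is_i'\in Y$ whenever the points $s_i'\in F$ agree with the $s_i$ outside a set $J$ with $\sum_{i\in J}|\alpha_i|\le\mu\lambda|\alpha|$.

**Proof:** Apply Lemma 2 with $y_i=(1-\lambda)y+\lambda y^+$ when $\alpha_i\ge0$, and $y_i=(1-\lambda)y+\lambda y^-$ otherwise. Since $\|y_i-y\|\le2D\lambda$, (i) follows.

Put $t=\lambda|\alpha|/2$. The positive entries of $\alpha$ sum to $(|\alpha|+1)/2$, and the negative entries to $-(|\alpha|-1)/2$. Hence

$$\sum\alpha_iy_i=tu+(1-\lambda)y+\lambda(y^++y^-)/2,$$

and so $\|\sum\alpha_is_i-tu\|\le D+4dD\varepsilon|\alpha|$. Because $|\alpha|\ge\varepsilon_0/\varepsilon$, for small $\varepsilon$ this bound is at most $\gamma t/2$, and also $t\ge t_0$. Changes on $J$ move the sum by at most $2D\mu\lambda|\alpha|=\gamma t/2$. The new sum is in $T$, so (3) gives (ii). ∎

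Choose an integer $M_0>2q/\rho$ and put $M=M_0!$. For a weighting $\alpha$, write

$$\alpha_i=h_i+\beta_i,\qquad h_i\in\tfrac qM\mathbb Z,\qquad-\tfrac q{2M}<\beta_i\le\tfrac q{2M}.$$

Let $\bar h_i$ be the residue of $h_i$ modulo $q$. These residues lie in a cyclic group of order $M$. Call a residue *frequent* if it occurs for at least $M|F|$ indices, and let $H_\alpha$ be the subgroup generated by the frequent residues. At most $B=M^2|F|$ indices have a residue which is not frequent.

**Lemma 4:** There are constants $C$ and $\kappa$, with $0<\kappa\le q/(3M)$, such that for all sufficiently small $\varepsilon$ every spread weighting satisfies:

(i) $|\beta|\le C$;

(ii) $\|\beta\|\ge\kappa$, or $\sum\bar h_i\notin H_\alpha$.

**Proof:** Call a subset of $\mathbb R^d$ *$\rho$-dense* if, modulo $q\mathbb Z^d$, it comes within $\rho$ of every point. By (2), $Y$ is not $\rho$-dense. Let $\Theta\subseteq\mathbb R/q\mathbb Z$ be the compact set of points at distance at least $q/(4M)$ from $\frac qM\mathbb Z$.

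Each $\theta\in\Theta$ has order greater than $M_0$, possibly infinite. Thus $\theta Z$ is $(\rho/2)$-dense for some finite $Z\subseteq\mathbb Z^d$. Since $F$ contains 0 and generates $\mathbb Z^d$, some sum $F+\dots+F$ contains a translate of $Z$. With that number of terms, $\theta_1F+\theta_2F+\cdots$ is $\rho$-dense whenever all the $\theta_j$ lie in a small neighborhood of $\theta$.

Cover $\Theta$ by finitely many such neighborhoods. By the pigeonhole principle, there is a $K$ such that $\theta_1F+\dots+\theta_KF$ is $\rho$-dense for all $\theta_1,\dots,\theta_K\in\Theta$.

Now divide the indices of a spread $\alpha$ into groups. An index with $|\beta_i|\ge q/(4M)$ forms a group by itself. Collect the others greedily, treating the two signs of $\beta_i$ separately, into groups whose total $|\beta_i|$ lies between $q/(4M)$ and $q/(2M)$. The indices left over have total $|\beta_i|$ less than $q/(2M)$. In each group, the sum of the $\alpha_i$ lies in $\Theta$ modulo $q$.

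Suppose there are at least $K/\mu$ groups. Then some $K$ of them have total $|\alpha_i|$ at most $\mu|\alpha|$. Apply Lemma 3(ii) with $\lambda=1$, giving each of these $K$ groups an arbitrary common point of $F$. This produces a $\rho$-dense subset of $Y$, a contradiction. Hence (i) holds with $C=(K/\mu+1)q/(2M)$.

Next choose $\lambda\in(0,1]$ and $\kappa\in(0,q/(3M)]$ so that

$$2D\lambda C\le\rho/2,\qquad(4dD+4BD)\kappa\le\rho/2.$$

Take $\varepsilon$ small enough that Lemma 3 also holds for this $\lambda$, and that $2B\varepsilon\le\mu\lambda$.

Suppose (ii) fails. Put $\delta=\sum\beta_i$, so that $\sum h_i=1-\delta$. By (2), choose $y\in\operatorname{conv}F$ and $z\in\mathbb Z^d$ with $\delta y+(1-\delta)z$ at distance more than $\rho$ from $Y$. Take the points $s_i$ given by Lemma 3 for $\alpha,\beta,y$.

We alter at most $2B$ of these points. Set $s_i'=0$ wherever $\bar h_i$ is not frequent. For each frequent residue, reserve $M|F|$ indices having that residue. The points placed on these indices can be given any desired sum modulo $M\mathbb Z^d$, by using each nonzero point of $F$ fewer than $M$ times and 0 elsewhere. Together, the reserved indices can therefore contribute any element of $H_\alpha^d$ to $\sum\bar h_is_i'$.

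The contribution of the other indices lies in $H_\alpha^d$. So does the residue of $(1-\delta)z$, because $\sum\bar h_i\in H_\alpha$. We may thus arrange that

$$\sum h_is_i'\equiv(1-\delta)z\pmod{q\mathbb Z^d}.$$

By Lemma 3(i) and $\|\beta\|<\kappa$,

$$\Big\|\sum\beta_is_i'-\delta y\Big\|\le2D\lambda C+4dD\kappa+4BD\kappa\le\rho.$$

The altered indices have total $|\alpha_i|$ at most $2B\varepsilon|\alpha|$, so $\sum\alpha_is_i'\in Y$ by Lemma 3(ii). This contradicts the choice of $y$ and $z$. ∎

Fix $\varepsilon$ as in Lemma 4. Give each weighting a *color* and a *list* of indices as follows.

| Weighting | Color | List |
|---|---|---|
| peaked | $0$ | all $i$ with $\lvert\alpha_i\rvert\ge\varepsilon\lvert\alpha\rvert/2$ |
| spread, $\lVert\beta\rVert\ge\kappa$ | $(\lfloor2\lvert\beta\rvert/\kappa\rfloor,\ *)$ | all $i$ with $\lvert\beta_i\rvert\ge\kappa/2$ |
| spread, $\lVert\beta\rVert<\kappa$ | $(\lfloor2\lvert\beta\rvert/\kappa\rfloor,\ H_\alpha)$ | all $i$ with $\bar h_i\notin H_\alpha$ |

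By Lemma 4, the number of colors is at most a constant $\ell$, and every list is nonempty and has size at most a constant $\Lambda$.

The *image* of $\alpha$ under a map $\pi$ between index sets is the vector $\alpha'$ with $\alpha_j'=\sum_{\pi(i)=j}\alpha_i$.

**Lemma 5:** If $\alpha$ and its image $\alpha'$ under $\pi$ are spread weightings of the same color, then $\pi$ sends some member of the list of $\alpha$ into the list of $\alpha'$.

**Proof:** Let $c_j=\sum_{\pi(i)=j}|\beta_i|$. Since $|\beta_j'|$ is the distance from $\alpha_j'$ to $\frac qM\mathbb Z$, we have $|\beta_j'|\le c_j$. Equality of colors gives $\sum_j(c_j-|\beta_j'|)<\kappa/2$. Hence $|\beta_j'|>c_j-\kappa/2$ for every $j$.

If $|\beta_i|\ge\kappa$ for some $i$, then $|\beta'_{\pi(i)}|>\kappa/2$, as required.

Otherwise $|\beta_j'|<\kappa$ and $c_j<3\kappa/2$ for all $j$. Then $h_j'-\sum_{\pi(i)=j}h_i$ is a multiple of $q/M$ of absolute value less than $5\kappa/2$, so it is zero. Take $j$ in the list of $\alpha'$. Since $\bar h_j'\notin H_{\alpha'}=H_\alpha$, some $i$ with $\pi(i)=j$ has $\bar h_i\notin H_\alpha$. ∎

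It remains to give the reduction. We use the following consequence of the PCP theorem [2] and parallel repetition [19]. For each $\eta>0$, there is a positive integer $\nu$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from formulas with this property:

(\*) Choose $\nu$ clauses independently and uniformly, and choose a uniformly random variable from each. One player sees the clauses and gives a satisfying assignment for each. Another sees only the chosen variables and gives a value for each. For all strategies, the players agree on all $\nu$ variables with probability at most $\eta$.

Choose $\eta$ with $2(\ell+1)\eta/\varepsilon\le1/2$ and $(\ell+1)^2\eta<1/(2\Lambda^2)$. Then choose an integer $W>\ell\nu$ with $\ell\nu/(W-\ell\nu)\le\eta$.

Given a formula, a *node* is a $W$-tuple whose entries are clauses or variables. A *label* of a node gives a satisfying assignment to each clause entry and a value to each variable entry. Write $X\to X'$ if $X'$ is obtained from $X$ by replacing some clause entries, each by one of its own variables. Restriction then maps labels of $X$ to labels of $X'$.

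Introduce a real unknown $\alpha^X_\sigma$ for each node $X$ and label $\sigma$. Introduce a block $x_{X,f}$ for each node $X$ and each function $f$ from its labels to $F$. In the original integer coordinates of $F$, impose

$$\sum_\sigma\alpha^X_\sigma=1,\qquad x_{X,f}=\sum_\sigma\alpha_\sigma^Xf(\sigma),$$

and require $\alpha^{X'}$ to be the image of $\alpha^X$ whenever $X\to X'$. Eliminate the unknowns $\alpha$ by Gaussian elimination and clear denominators. This gives, in polynomial time, a system $Ax=b$ in the blocks alone.

If the formula is satisfiable, fix a satisfying assignment and let $\alpha^X$ be the unit vector of the label it induces. Every block then lies in $F$.

Conversely, suppose the system has a solution with every block in $T$. Then every $\alpha^X$ is a weighting. We show that (\*) fails.

Choose $W$ independent random clauses, a random variable in each, and uniformly random disjoint sets $B_1,\dots,B_\ell$ of $\nu$ positions each. For $0\le i\le\ell$, let $X_i$ show the variables in the positions $B_1\cup\dots\cup B_i$ and the clauses elsewhere. Thus $X_i\to X_j$ for $i<j$.

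Given $X_i$, a fixed clause position is replaced later with probability at most $\eta$. Hence two distinct labels of $X_i$ have the same restriction to $X_\ell$ with probability at most $\eta$.

Suppose $\alpha=\alpha^{X_i}$ is peaked, and let $\sigma$ maximize $|\alpha_\sigma|$. Consider the total of $|\alpha_\tau|$ over the labels $\tau\ne\sigma$ which have the same restriction to $X_\ell$ as $\sigma$. Its expectation is at most $\eta|\alpha|$. So, except with probability $2\eta/\varepsilon$, it is at most $\varepsilon|\alpha|/2$. In that event, for every $j>i$, the entry of $\alpha^{X_j}$ at the restriction of $\sigma$ has absolute value at least

$$\varepsilon|\alpha|/2\ \ge\ \varepsilon|\alpha^{X_j}|/2.$$

With probability at least $1/2$, this happens for all peaked nodes of the chain.

Two of the $\ell+1$ nodes in any chain have the same color. The preceding paragraph handles the color 0, and Lemma 5 handles the others. Thus, with probability at least $1/2$, there are $i<j$ such that a listed label of $X_i$ restricts to a listed label of $X_j$.

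Now give each node an independent random label from its list. Some pair in the chain receives consistent labels with probability at least $1/(2\Lambda^2)$. By the choice of $\eta$, there are a fixed labeling and fixed $i<j$ for which the labels of $X_i$ and $X_j$ are consistent with probability greater than $\eta$.

Fix the sets $B_1,\dots,B_\ell$ and all choices outside $B_j$ so that this remains true. In the positions $B_j$, the node $X_i$ shows $\nu$ random clauses and $X_j$ shows their chosen variables. The labels in those positions are strategies which violate (\*). This proves Theorem 1. ∎

## 3. Variations

Table I lists examples of Theorem 1 and of the two results of this section. The criterion of Theorem 1 needs $T$ to be closed. For instance, let $S=\{0,1\}$ and let $T$ consist of the dyadic rationals in $[0,1]$. Both (I) and (II) fail, yet IP(S,T) is in P by [1].

Eventual periodicity, on the other hand, is not needed for hardness if the relaxation retains even one linear inequality. Such a relaxation must contain the whole convex hull to be tractable, unless P = NP.

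**Theorem 2:** Let $S\subseteq\mathbb Z^k$ be arbitrary and let $T\supseteq S$ be closed. Suppose some linear form $\psi$ is bounded below on $T$ and is not constant on $S$. If conv $S\not\subseteq T$, then IP(S,T) is NP-hard.

**Proof:** Choose a finite $F\subseteq S$ such that conv $F\not\subseteq T$ and $F$ contains points $s,s'$ with $\psi(s')>\psi(s)$. Define weightings as before. Lemma 2 and (4) do not use periodicity, so they still hold.

Given a weighting $\alpha$, place $s'$ on its negative entries and $s$ on the others. This gives a point of $T$ at which $\psi$ equals

$$\psi(s)-\tfrac12(|\alpha|-1)\big(\psi(s')-\psi(s)\big).$$

Hence $|\alpha|$ is bounded. By (4), every weighting is peaked for a suitable $\varepsilon$. The reduction of Section 2 then applies with a single color. ∎

We next change the number system itself. LP replaces $\mathbb N$ by the nonnegative reals, and IF replaces it by $\mathbb Z$. Other choices are the integers modulo $d$, the nonnegative dyadic rationals, the Boolean and tropical numbers, and square matrices over any of these.

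All of these are *semirings*: addition is a commutative monoid operation, multiplication is a monoid operation which distributes over addition on both sides, and $0a=a0=0$. We assume neither commutative multiplication, nor cancellation, nor any effective description. An integral system $Ax=b$ is read in a semiring by moving its negative terms to the other side.

Say that $Ax=b$ *passes the combined test* if both of the following hold:

- it has a nonnegative real solution;
- it has an integer solution which vanishes in every coordinate where all nonnegative real solutions vanish.

This is the test of [10]. It takes polynomial time, and every system solvable over $\mathbb N$ passes it.

**Theorem 3:** Let $R$ be any semiring.

Either (a) every system $Ax=\mathbf 1$, with $A$ a (0,1)-matrix, which is solvable over $R$ is solvable over $\mathbb N$, or

(b) every integral system $Ax=b$ which passes the combined test is solvable over $R$,

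but not both.

Consequently, distinguishing the systems solvable over $\mathbb N$ from those unsolvable over $R$ is NP-hard in case (a), since set partitioning is NP-complete [14]. It is in P in case (b).

The first step of the proof is Taylor's composition argument [21]. The second was suggested by Olšák's theorem [18] on nontrivial idempotent identities. The last is the block-symmetric rounding of [10].

**Proof of Theorem 3:**

Consider the equations $\sum_cx_{ic}=1$ and $x_{ic}+x_{jc}+s_{ijc}=1$, where $i\ne j$ range over $1,\dots,4$ and $c$ over $1,2,3$. Setting all variables to $1/3$ gives a positive solution. Integer solutions exist, because the $s_{ijc}$ may be negative. A solution over $\mathbb N$ would 3-color the complete graph on four vertices. Hence (a) and (b) cannot both hold.

Suppose (a) fails. We may assume $0\ne1$ in $R$, since otherwise (b) is trivial. Write $a\le a'$ if $a'=a+a''$ for some $a''\in R$. This relation is transitive, and is preserved by addition and by multiplication on either side.

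Let $x$ solve $Ax=\mathbf 1$ over $R$, where the system has no solution over $\mathbb N$. Regard the rows of $A$ as sets $C_1,\dots,C_m$ of columns. For $w\in C_1\times\dots\times C_m$, put $a_w=x_{w_1}\cdots x_{w_m}$. Then $\sum_wa_w=1$.

The set $\{w_1,\dots,w_m\}$ meets every row but does not define a solution. So there are $i,j$ with $w_i\in C_j$ and $w_i\ne w_j$. Now

$$\sum_{w':\,w_i'=w_i}a_{w'}\;=\;x_{w_i}\;=\sum_{w':\,w_j'=w_i}a_{w'}.$$

The index $w$ occurs on the left and not on the right. Thus $a_w\le\sum_{w'\ne w}a_{w'}$. Renumbering these elements as $a_1,\dots,a_K$, we have

(5) $\quad\sum_ja_j=1,\qquad1\le2\sum_{j\ne i}a_j\quad\text{for every }i.$

Put $u=\sum_{i<j}a_ia_j$ and $v=\sum_{i\ge j}a_ia_j$, so that $u+v=1$. Repeated use of (5) gives

$$1\le2^K\sum a_{i_0}a_{i_1}\cdots a_{i_K},$$

where the sum is over sequences with no two consecutive indices equal. Such a sequence is too long to be monotone, so it has both an ascent and a descent. Since every $a_i\le1$, each product is at most $u$ and also at most $v$. Hence $1\le cu$ and $1\le cv$ for some positive integer $c$.

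For every positive integer $p$,

$$1=\sum_{j=0}^p\binom pju^jv^{p-j}.$$

This needs no commutativity: for the inductive step, insert $u+v=1$ between the two powers in each term. Let $p\ge\max(5,2c^2+1)$ be prime, and put

$$s=u^p+v^p,\qquad e=\sum_{j=1}^{p-1}\frac1p\binom pju^jv^{p-j}.$$

The coefficients of $e$ are integers, and $1=s+pe$. We have $u^p\le c^2u^{p-2}v^2$ and $v^p\le c^2u^2v^{p-2}$. The terms $j=2$ and $j=p-2$ of $e$ have coefficient $(p-1)/2\ge c^2$. Therefore $e=s+t$ for some $t\in R$, and

(6) $\quad1=pt+(p+1)s.$

Finally, let $Ax=b$ be any system which passes the combined test. Take a nonnegative rational solution $y$ of largest support, an integer solution $z$ vanishing outside that support, and a positive integer $Q$ with $Qy$ integral. Write a large integer $N$ as $N=N_1Q+N_0$, with $0\le N_0<Q$. Then $N_1Qy+N_0z$ is a nonnegative integer solution of $Ax=Nb$.

Choose $p$ so large that such solutions $x'$ and $x''$ exist for $N=p$ and $N=p+1$. Write both systems with their negative terms moved across. Multiply the first by $t$ and the second by $s$, and add. By (6), the vector $x't+x''s$ solves $Ax=b$ over $R$. ∎

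The combined test is itself a semiring relaxation. Let $R$ consist of the nonnegative elements of $\mathbb Z[\sqrt2]$, as in [9]. The coloring system above is solvable over $R$, with all values near $1/3$, so (b) holds. Conversely, a solution $x'+\sqrt2\,x''$ over $R$, with $x',x''$ integral, is a nonnegative real solution. Moreover, $x'$ is an integer solution which vanishes wherever $x'+\sqrt2\,x''$ does. Thus, unless P = NP, the combined test is the strongest tractable relaxation that any semiring provides.

| | Restriction | Relaxed to | Complexity |
|---|---|---|---|
| | *Closed sets* | | |
| 1. | $\mathbb N$ | $[0,\infty)$ | P, by (I); this is LP |
| 2. | $\mathbb N$ | $\mathbb Z$ | P, by (II) with $\delta=0$; this is IF |
| 3. | $\mathbb N$ | $\mathbb Z\setminus\{-1,\dots,-9\}$ | P, by (II) with $\delta=0$ |
| 4. | $\mathbb N$ | any closed superset, bounded below, which omits a positive real | NP-hard, by Theorem 2 |
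| 5. | $\{0,1\}$ | $[0,\frac15]+\frac45\mathbb Z$ | P, by (II) with $\delta=\frac15$ |
| 6. | $\{0,1\}$ | $([0,0.09]\cup[0.11,\frac15])+\frac45\mathbb Z$ | NP-hard, by Theorem 1 |
| 7. | $\{0,1\}$ | $\mathbb R\setminus(0.49,0.51)$ | P, by (II) with $\delta=0$ |
| 8. | $\{0,1\}$ | $[-100,100]\setminus(0.49,0.51)$ | NP-hard, by Theorem 2 |
| 9. | finite $S\subseteq\mathbb Z^k$ | compact $T\supseteq S$ | P if conv $S\subseteq T$, otherwise NP-hard |
| | *Semirings* | | |
| 10. | $\mathbb N$ | $R$ satisfying (a) | NP-hard |
| 11. | $\mathbb N$ | any other $R$ | P, by the combined test |

Table I.

## References

[1] A. Abdi, G. Cornuéjols, B. Guenin, L. Tunçel, Dyadic linear programming and extensions, arXiv:2309.04601, 2023.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, JACM 45 (1998), 501-555.

[3] P. Austrin, V. Guruswami, J. Håstad, (2+ε)-Sat is NP-hard, SIAM J. Computing 46 (2017), 1554-1573.

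[4] D. Banakh, M. Kozik, Injective hardness condition for PCSPs, Proc. LICS, 2024.

[5] L. Barto, J. Bulín, A. Krokhin, J. Opršal, Algebraic approach to promise constraint satisfaction, JACM 68 (2021), Article 28.

[6] M. Bodirsky, P. Jonsson, T. von Oertzen, Essential convexity and complexity of semi-algebraic constraints, Logical Methods in Computer Science 8 (2012); arXiv:1210.0420.

[7] M. Bodirsky, B. Martin, M. Mamino, A. Mottet, The complexity of disjunctive linear Diophantine constraints, Proc. MFCS, 2018; arXiv:1807.00985.

[8] F. Bouchy, A. Finkel, J. Leroux, Decomposition of decidable first-order logics over integers and reals, Proc. TIME, 2008.

[9] J. Brakensiek, V. Guruswami, An algorithmic blend of LPs and ring equations for promise CSPs, Proc. SODA, 2019; arXiv:1807.05194.

[10] J. Brakensiek, V. Guruswami, M. Wrochna, S. Živný, The power of the combined basic linear programming and affine relaxation for promise constraint satisfaction problems, SIAM J. Computing 49 (2020), 1232-1248.

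[11] I. Dinur, V. Guruswami, S. Khot, O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM J. Computing 34 (2005), 1129-1146.

[12] P. Jonsson, J. Thapper, Constraint satisfaction and semilinear expansions of addition over the rationals and the reals, J. Comput. System Sci. 82 (2016); arXiv:1506.00479.

[13] R. Kannan, C.L. Monma, On the computational complexity of integer programming problems, in Optimization and Operations Research (eds. R. Henn et al.), Springer, 1978, 161-172.

[14] R.M. Karp, Reducibility among combinatorial problems, in Complexity of Computer Computations, Plenum Press, 1972, 85-103.

[15] S. Khot, Hardness results for coloring 3-colorable 3-uniform hypergraphs, Proc. FOCS, 2002.

[16] A. Larrauri, A. Mottet, S. Živný, Equations over finite monoids with infinite promises, preprint, 2025.

[17] A. Larrauri, S. Živný, Solving promise equations over monoids and groups, Proc. ICALP, 2024.

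[18] M. Olšák, The weakest nontrivial idempotent equations, Bull. London Math. Soc. 49 (2017), 1028-1047.

[19] R. Raz, A parallel repetition theorem, SIAM J. Computing 27 (1998), 763-803.

[20] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

[21] W. Taylor, Varieties obeying homotopy laws, Canadian J. Math. 29 (1977), 498-527.
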